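# DIFFERENTIABILITY OF TOTAL VARIATION DENOISING FOR BOUNDED BV IMAGES IN TWO AND THREE DIMENSIONS, OFF THE CANTOR PART OF THE HISTOGRAM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be the solution operator of the Rudin–Osher–Fatemi problem on a flat torus of dimension two or three. For every bounded image $f$ of bounded variation, we prove that the difference quotients of $S$ at $f$ converge in $L^2$ outside the set that carries the Cantor part of the histogram of $Sf$, and we identify the limit. Thus $S$ is directionally differentiable at $f$ whenever this part vanishes, whatever the geometry of the edges. Neither the condition on the histogram nor bounded variation can be dropped. The main step is a second order expansion, in continuous directions, of the functional $g\mapsto\max_E(\int_Eg-P(E))$ at $g=f-s$ for almost every constant $s$. For planar images that are piecewise constant on a fixed triangulation, the histogram condition always holds, and $Sf$ is a Newton differentiable function of the grey values.

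**AMS subject classifications.** 49J52, 49K40, 49Q20, 94A08

**Key words.** total variation, Bouligand derivative, Newton derivative, maximum functional, prescribed mean curvature

## 1. Introduction

A basic method for removing noise from an image $f$ is to replace it by

$$Sf=\operatorname*{argmin}_{u\in L^2(\Omega)}\Big(J(u)+\tfrac12\|u-f\|_2^2\Big),\qquad J(u)=|Du|(\Omega),\tag{1.1}$$

see [18]. The operator $S$ is the proximal map of the total variation, so it also appears in the optimality systems of inverse and control problems with this penalty. Sensitivity analysis, parameter learning and Newton methods call for a derivative of $S$. Since the total variation is used in order to preserve edges, the derivative is needed at discontinuous $f$.

Our starting point is the work of Brokate and Ulbrich [4]. They show that a continuous convex function, such as a maximum functional, becomes Bouligand and Newton differentiable after a compact embedding. They also carry such derivatives over to operators $(Fx)(p)=f(x,p)$. Problem (1.1) is governed by the maximum functional

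$$\Phi(g)=\max_{E\subset\Omega}\Big(\int_Eg\,dx-P(E)\Big),\tag{1.2}$$

where $P$ is the perimeter: the set $\{Sf>s\}$ is a maximizer for $g=f-s$. Hence $S$ is assembled from subgradients of $\Phi$, and its differentiability is a second order question about $\Phi$. Convexity and compactness do not settle that question.

Let $\Omega$ be a flat torus of dimension two or three, and let $f\in BV(\Omega)\cap L^\infty(\Omega)$. We prove that, for almost every $s$, the functional $\Phi$ has a second order expansion at $f-s$ in all continuous directions (Theorem 3.5). The Hessian is determined by the normal velocity $\omega_s$ of the level surface $\Sigma_s=\partial\{Sf>s\}$.

We deduce that $S$ is directionally differentiable at $f$ if the distribution of the values of $Sf$ has no Cantor part (Theorem 4.2). On almost every level surface, the derivative $v=S'(f;h)$ is the variational solution of

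$$-\operatorname{div}_{\Sigma_s}(\omega_s^2\nabla_{\Sigma_s}v)+\omega_sv=\omega_sh .\tag{1.3}$$

The weight $\omega_s$ may vanish, as it does where level surfaces stick to an edge. On level sets of positive measure, $v$ is given by linear optimization problems over the maximizers in (1.2).

The closest earlier results are the following. Mignot [16] treated variational inequalities over polyhedric sets. He also showed that Lipschitz maps between separable Hilbert spaces are Gâteaux differentiable on a dense set, which says nothing about a given image. Christof and Meyer [6] differentiate variational inequalities of the second kind under structural assumptions on the solution. Christof and Wachsmuth [7, 8] obtain Newton derivatives for obstacle problems. For (1.1), sensitivity results are available after discretization [13], and the function space Newton method in [2] is formulated for a Huber regularization.

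The study of (1.1) through (1.2) follows [5]. Perturbations of the maximizers are analyzed in [10, 12] for $C^1$ curvature data under nondegeneracy conditions. Our data may jump, so the classical second variation need not exist, and we assume no strict stability. We borrow from the theory of relaxed Dirichlet problems the idea that the response to a constant force identifies a limit problem [11]. The density argument in Lemma 5.2 is due to Zhikov [19], combined with a cutoff familiar from Markov uniqueness [17].

The paper is arranged as follows.

Section 2 fixes the notation and writes the level surfaces as graphs.

Section 3 proves the expansion of $\Phi$. A competing surface is cut along the unperturbed level surfaces into thin layers, and bounded variation controls the sum of the errors made in these layers.

Section 4 treats $S$, gives two counterexamples, and proves Newton differentiability for piecewise constant planar images.

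Section 5, the appendix, contains a regularity result from the literature and the density lemma.

We make no claim for dimensions above three, nor about Newton differentiability on all of $BV\cap L^\infty$.

## 2. Derivatives and level sets

Let $\Omega$ be a rectangular flat torus of dimension $n\in\{2,3\}$. We write $T_Mv=\min\{v,M\}$. As a proximal map, $S$ satisfies

$$\|Sf-Sf'\|_2^2\le\langle Sf-Sf',f-f'\rangle .\tag{2.1}$$

It is **directionally differentiable** at $f$ if

$$\delta_t=\frac{S(f+th)-Sf}{t}$$

has a limit $S'(f;h)$ in $L^2(\Omega)$ as $t\downarrow0$, for every $h\in L^2(\Omega)$. By (2.1), it suffices to check a dense set of directions. The convergence is then uniform on compact sets of directions, so the derivative is a Hadamard derivative. In particular, $S$ is **Bouligand differentiable** at $f$ along every normed space $X$ that is compactly embedded in $L^2(\Omega)$:

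$$\|S(f+h)-Sf-S'(f;h)\|_2=o(\|h\|_X).\tag{2.2}$$

For $g\in L^2(\Omega)$, let $\mathcal M(g)$ be the set of minimizers of

$$\mathcal F_g(E)=P(E)-\int_Eg\,dx .$$

For bounded $g$, we represent them by open sets with $C^1$ boundary, see Proposition 5.1. Given $f\in L^\infty(\Omega)$, put

$$u=Sf,\qquad p=f-u,\qquad E_s=\{u>s\},\qquad e(E)=\mathcal F_p(E).$$

The next lemma is well known, cf. [5].

**Lemma 2.1.** *(i) $\mathcal M(g)$ is closed under finite unions and intersections. If $g<g'$ a.e., $E\in\mathcal M(g)$ and $E'\in\mathcal M(g')$, then $E\subset E'$.*

*(ii) We have $e\ge0$ and $e(E_s)=0$ for all $s$. Moreover, up to null sets,*
$$\mathcal M(f-s)=\{E:\ e(E)=0,\ \{u>s\}\subset E\subset\{u\ge s\}\}.$$

*(iii) $\|Sf-Sf'\|_\infty\le\|f-f'\|_\infty$.*

*Proof.* Submodularity of the perimeter gives
$$\mathcal F_g(E\cap E')+\mathcal F_{g'}(E\cup E')\le\mathcal F_g(E)+\mathcal F_{g'}(E')-\int_{E\setminus E'}(g'-g),$$
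and (i) follows. Since $p\in\partial J(u)$, we have $J(v)\ge\langle p,v\rangle$ for all $v$, with equality for $v=u$. The coarea formula yields $e(E_s)=0$ for almost all $s$, and lower semicontinuity extends this to all $s$. Now (ii) follows from $\mathcal F_{f-s}(E)=e(E)+\int_E(s-u)$. Part (iii) follows from (i) and (ii). ∎

**Graph coordinates.** Let $|\{u=s_0\}|=0$, so that $\mathcal M(f-s_0)=\{E_{s_0}\}$. If $\partial E_{s_0}$ is empty, the same set is the only minimizer for all nearby data, and the assertions of Section 3 are trivial near $s_0$.

Otherwise, the flow of a smooth transversal vector field gives smooth coordinates $(y,r)$ on a neighbourhood of $\partial E_{s_0}$. Here $y$ ranges over a smooth closed hypersurface $\Gamma$, possibly disconnected. We reparametrize the fibres so that Lebesgue measure becomes $dy\,dr$.

By Proposition 5.1, every minimizer for data uniformly close to $f-s_0$ has the form $\{r<\varphi(y)\}$ in this neighbourhood and agrees with $E_{s_0}$ outside it. In particular, for $s$ in an open interval $I\ni s_0$, the sets $E_s$ correspond to functions $\varphi_s$. These are bounded in $C^1(\Gamma)$ and nonincreasing in $s$. Countably many such intervals cover all the levels $s_0$ under consideration.

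We identify a Lipschitz graph with the corresponding set. Then

$$e(\varphi)=\mathcal A(\varphi)-\int_\Gamma\int_{\varphi_{s_0}}^{\varphi}p\,dr\,dy+\text{const},\qquad \mathcal A(\varphi)=\int_\Gamma a(y,\varphi,\nabla\varphi)\,dy,$$

where $a(y,r,\xi)$ is the Euclidean length of the covector $dr-\xi$. The function $a$ is smooth, and $a_{\xi\xi}$ is positive definite. By locality,

$$e(\varphi\wedge\psi)+e(\varphi\vee\psi)=e(\varphi)+e(\psi).\tag{2.3}$$

Taylor expansions of $\mathcal A$ produce bilinear forms

$$B(\xi,\eta)=\int_\Gamma\big(\tilde A\nabla\xi\cdot\nabla\eta+b\cdot\nabla(\xi\eta)+b_0\xi\eta\big)\,dy,$$

whose coefficients are averages of second derivatives of $a$. We use the letter $B$ for all of them. If the graphs involved have uniformly bounded gradients, the coefficients are bounded and $\tilde A$ is uniformly positive definite. If the graphs tend to $\varphi_s$ in $W^{1,\infty}$, then $\tilde A$ tends uniformly to $A=a_{\xi\xi}(\cdot,\varphi_s,\nabla\varphi_s)$.

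## 3. Second order expansion of the maximum functional

In this section $f\in BV(\Omega)\cap L^\infty(\Omega)$. Then $p\in BV\cap L^\infty$ as well. For almost every $y$, the function $p(y,\cdot)$ has bounded variation, and this variation is integrable in $y$ [1, Section 3.11].

**Layers.** Let $\sigma,\sigma-\tau\in I$ with $\tau>0$. To the layer between $\varphi^-=\varphi_\sigma$ and $\varphi^+=\varphi_{\sigma-\tau}$ we associate

$$G=\frac{\varphi^+-\varphi^-}{\tau},\qquad V(y)=\frac1\tau\,|\partial_rp(y,\cdot)|\big((\varphi^-(y),\varphi^+(y))\big).$$

The interval in the definition of $V$ is open. For Lipschitz functions $D$ with $0\le D\le G$, set

$$\hat e(D)=\tau^{-2}e(\varphi^-+\tau D).$$

Thus $\hat e\ge0$ and $\hat e(0)=\hat e(G)=0$.

**Lemma 3.1.** *Let $\|G\|_1+\|V\|_1\le\Lambda$. With constants that depend on the layer only through $\Lambda$,*

$$\|G\|_q\le C_q\quad(q<\infty),\qquad\|\nabla G\|_{3/2}\le C,\qquad\|\nabla T_MG\|_2^2\le CM\quad(M\ge1).\tag{3.1}$$

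*Proof.* Where $G>0$, let $p^\pm(y)$ be the limits of $p(y,\cdot)$ at $\varphi^\pm(y)$ from inside the layer. Let $\eta\ge0$ be Lipschitz and bounded by a multiple of $G$. Varying $\varphi^-$ in the direction $\eta$ and $\varphi^+$ in the direction $-\eta$ gives

$$\mathcal A'(\varphi^-)\eta\ge\int p^-\eta,\qquad\mathcal A'(\varphi^+)\eta\le\int p^+\eta .\tag{3.2}$$

Subtracting these inequalities, we obtain

$$B(G,\eta)\le\int V\eta .\tag{3.3}$$

Put $\Psi=(1+G)^{1/3}$ and $\eta=1-1/\Psi$. The principal part of $B(G,\eta)$ is at least $c\|\nabla\Psi\|_2^2$. The other terms are bounded by $C\int(|\nabla G|+G)$, and $|\nabla G|=3\Psi^2|\nabla\Psi|$. Hence
$$\|\nabla\Psi\|_2^2\le C+C\|\Psi\|_4^4 .$$
Since $\dim\Gamma\le2$, the Gagliardo–Nirenberg inequality gives $\|\Psi\|_4^4\le C\|\Psi\|_{H^1}\|\Psi\|_3^3$. As $\|\Psi\|_3$ is bounded, so is $\|\Psi\|_{H^1}$. Sobolev's and Hölder's inequalities now give the first two bounds. The third follows from (3.3) with $\eta=T_MG$, because $\int G|\nabla G|\le C$. ∎

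Call $s\in I$ a **regular level** if $|\{u=s\}|=0$ and the functions

$$m(\sigma)=\int_\Gamma|\partial_rp(y,\cdot)|\big(\{r<\varphi_\sigma(y)\}\big)\,dy,\qquad\sigma\mapsto\int_\Gamma\varphi_\sigma\zeta\,dy$$

are differentiable at $s$. Here $\zeta$ runs through a fixed countable dense subset of $C(\Gamma)$ containing $1$. These functions have bounded variation, so almost every level is regular.

Fix a regular level $s$. For any layer, $\tau\|V\|_1\le m(\sigma-\tau)-m(\sigma)$. By Lemma 3.1, the difference quotients of $\sigma\mapsto\varphi_\sigma$ at $s$ are therefore precompact in every $L^q$, $q<\infty$, and regularity of $s$ identifies their limit. Hence there is $w\ge0$ such that

$$W_t^c:=\frac{\varphi_{s-ct}-\varphi_s}{t}\to cw\quad\text{in }L^q(\Gamma)\text{ as }t\downarrow0,\qquad\|\nabla T_Mw\|_2^2\le CM,\tag{3.4}$$

for all $c\in\mathbb R$, $q<\infty$ and $M\ge1$.

For fixed $c<c'$, the **layer $[c,c']$** is the one between $\varphi_{s-ct}$ and $\varphi_{s-c't}$, with $\tau=(c'-c)t$. As $t\downarrow0$, both graphs tend to $\varphi_s$ in $C^1$, and

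$$G\to w\ \text{ in every }L^q,\ q<\infty,\qquad\limsup\|V\|_1\le|m'(s)| .$$

Thus (3.1) holds for small $t$ with constants independent of $c$ and $c'$. We write $|\xi|_A^2=A\xi\cdot\xi$.

**Lemma 3.2.** *In a layer $[c,c']$, let $D=D_t$ be Lipschitz functions with $0\le D\le G$ and $t\|\nabla D\|_\infty\to0$. Let $M\ge1$ and $0<\kappa<1$. For small $t$,*

$$\hat e(D)+\hat e(G-D)\le-B(D,G-D)+\int V\min\{D,G-D\},\tag{3.5}$$

$$\hat e(D)\ge\frac{1-\kappa}{2}\int|\nabla T_MD|_A^2-C_\kappa M^2 .\tag{3.6}$$

*The constant $C_\kappa$ does not depend on $c,c',M$ or $D$.*

*Proof.* Put $d=\tau D$ and $d'=\tau(G-D)$. In
$$e(\varphi^-+d)+e(\varphi^-+d')-e(\varphi^-)-e(\varphi^+),$$
the area terms add up to $-B(d,d')$. On each fibre, the terms containing $p$ add up to
$$\int_0^d\big(p(y,\varphi^-+d'+r)-p(y,\varphi^-+r)\big)\,dr .$$
This is at most $\tau Vd$ and, by symmetry, at most $\tau Vd'$. This proves (3.5).

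Apply (3.5) to $T_MG$. The principal part of $B(T_MG,G-T_MG)$ vanishes, so $\hat e(T_MG)\le CM$ by (3.1). Since $T_MD=D\wedge T_MG$, identity (2.3) and $\hat e\ge0$ give
$$\hat e(T_MD)\le\hat e(D)+CM .$$
Next, expand $\mathcal A$ at $\varphi^-$. Use the first inequality in (3.2) and the bound $|p-p^-|\le\tau V$ inside the layer. This yields
$$\hat e(T_MD)\ge\tfrac12B(T_MD,T_MD)-M\|V\|_1 .$$
Now (3.6) follows from $\tilde A\to A$ and Young's inequality for the lower order terms. ∎

**The limit form.** Let $\Sigma_s=\partial E_s$. We identify functions on $\Sigma_s$ and on $\Gamma$, and define $\omega_s$ by $\omega_s\,d\mathcal H^{n-1}=w\,dy$. On the graph, $d\mathcal H^{n-1}=a\,dy$ and $|\nabla v|_A^2=|\nabla_{\Sigma_s}v|^2/a$. Therefore, for Lipschitz $v$,

$$Q(v):=\int_\Gamma w^2|\nabla v|_A^2\,dy=\int_{\Sigma_s}\omega_s^2|\nabla_{\Sigma_s}v|^2\,d\mathcal H^{n-1}.$$

Let $Q_s$ be the lower semicontinuous envelope of this form in $L^2(\omega_s\mathcal H^{n-1})$. For $h$ in this space, let $R_sh$ be the unique minimizer of

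$$\mathcal I(v)=\tfrac12Q_s(v)+\int_{\Sigma_s}\big(\tfrac12v^2-hv\big)\,\omega_s\,d\mathcal H^{n-1}.\tag{3.7}$$

This is the meaning of (1.3). The operator $R_s$ is a linear self-adjoint contraction.

Call a Lipschitz function $\xi_t$ **admissible** if $W_t^{-2}\le\xi_t\le W_t^2$. Let $0<\varepsilon\le1$ with $4/\varepsilon\in\mathbb N$, and put $c_j=-2+j\varepsilon$. An index $j$ refers to the layer $[c_j,c_{j+1}]$, $0\le j<4/\varepsilon$. Repeated use of (2.3) and $e(\varphi_\sigma)=0$ gives the exact decomposition

$$t^{-2}e(\varphi_s+t\xi_t)=\varepsilon^2\sum_j\hat e_j(D_j),\qquad D_j=\min\big\{G_j,\ \varepsilon^{-1}(\xi_t-W_t^{c_j})^+\big\}.\tag{3.8}$$

There are $4/\varepsilon$ layers, so a bounded error in each $\hat e_j$ contributes only $O(\varepsilon)$ to (3.8).

**Lemma 3.3.** *Along a sequence $t\downarrow0$, let $\xi_t$ be admissible, with $t\|\nabla\xi_t\|_\infty\to0$ and $e(\varphi_s+t\xi_t)\le Ct^2$. Then $(\xi_t)$ is precompact in $L^1(\Gamma)$. Every limit has the form $vw$ with $|v|\le2$, and along the corresponding subsequence*
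$$\tfrac12Q_s(v)\le\liminf t^{-2}e(\varphi_s+t\xi_t).$$

*Proof.* By (3.6) and (3.8), each $T_MD_j$ is bounded in $H^1$. Since $0\le D_j\le G_j$ and $G_j$ is bounded in $L^2$, the $D_j$ are precompact in $L^1$. So is $\xi_t=W_t^{-2}+\varepsilon\sum_jD_j$.

By (3.4), a limit has the form $vw$ with $|v|\le2$. Then $D_j\to\eta_jw$, where $\eta_j=\min\{1,(v-c_j)^+/\varepsilon\}$. Let $L$ be the limit inferior in the statement. Weak lower semicontinuity gives $T_M(\eta_jw)\in H^1$ and

$$\frac{1-\kappa}{2}\,\varepsilon^2\sum_j\int|\nabla T_M(\eta_jw)|_A^2\le L+4C_\kappa M^2\varepsilon .\tag{3.9}$$

For $\chi\in C_c^1(0,M)$, the function $\chi(w)\eta_j=(\chi(w)/w)\,T_M(\eta_jw)$ is a product of bounded $H^1$ functions. Thus $\chi(w)v\in H^1$, which defines $\nabla v$ almost everywhere on $\{w>0\}$.

On the disjoint sets $\{c_j<v<c_{j+1},\ 0<w<M\}$ we have
$$\varepsilon\nabla T_M(\eta_jw)=w\nabla v+\varepsilon\eta_j\nabla T_Mw,$$
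and $\nabla v=0$ almost everywhere on $\{v=c_j\}$. In (3.9), let $\varepsilon\to0$, then $M\to\infty$ and $\kappa\to0$. This gives $\frac12\int w^2|\nabla v|_A^2\le L$. By Lemma 5.2, $Q_s(v)\le\int w^2|\nabla v|_A^2$. ∎

For the reverse inequality, we have to pass from one level surface to the next. If $n=3$, the estimates (3.1) allow the thickness $G$ to have high peaks, and $V$ may concentrate on them. The construction below crosses these peaks more steeply.

**Lemma 3.4.** *Let $v$ be Lipschitz with $|v|\le1$, and let $\gamma>0$. There are admissible $\xi_t$ such that*
$$\limsup_{t\downarrow0}\|\xi_t-vw\|_1\le\gamma,\qquad\limsup_{t\downarrow0}t^{-2}e(\varphi_s+t\xi_t)\le\tfrac12Q(v)+\gamma .$$

*Proof.* Constants may depend on $v$. Fix $\varepsilon$, $M\ge1$ and $\kappa$.

(1) For $\theta\in[0,1]$ define

$$\eta_j=\min\Big\{1,\Big(\frac{v-c_j}{\varepsilon}-\theta\Big)^+\Big\},\qquad D_j=\min\big\{\eta_jG_j,\ M(1-\eta_j)^{-1/2}\big\},$$

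where $D_j=G_j$ if $\eta_j=1$. The sets $Z_j=\{0<\eta_j<1\}$ are disjoint, and $\nabla v=0$ almost everywhere outside their union. At every point,
$$\int_0^11_{Z_j}(1-\eta_j)^{-1/2}\,d\theta\le2 .$$
We can therefore choose $\theta=\theta(t)$ so that

$$\varepsilon^2\sum_j\int V_j\min\{D_j,G_j-D_j\}\le CM\varepsilon .\tag{3.10}$$

Put $\xi_t=W_t^{-2}+\varepsilon\sum_jD_j$. Where $D_j>0$, we have $D_i=G_i$ for all $i<j$, so (3.8) holds with these $D_j$. Moreover, $\varepsilon\sum_j\eta_j=v+2-\varepsilon\theta$ and $|D_j-\eta_jG_j|\le1_{Z_j}G_j$. Hence

$$\limsup\|\xi_t-vw\|_1\le2\varepsilon\|w\|_1 .\tag{3.11}$$

(2) On $\{D_j<\eta_jG_j\}$ we have $G_j>M(1-\eta_j)^{-1/2}$, and consequently

$$G_j>M,\qquad\varepsilon|\nabla D_j|\le CG_j^3 .\tag{3.12}$$

For small $t$, the Lipschitz constant of $G_j$ is at most $1/t$. Together with the $L^8$ bound and $\dim\Gamma\le2$, this gives $\|G_j\|_\infty\le Ct^{-1/4}$. Thus $t\|\nabla D_j\|_\infty\to0$, and Lemma 3.2 applies to both $D_j$ and $G_j-D_j$.

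(3) The integrand of $B(D_j,G_j-D_j)$ vanishes almost everywhere outside $Z_j$. Where $D_j=\eta_jG_j$, we have, omitting the index,

$$-\tilde A\nabla D\cdot\nabla(G-D)=G^2\tilde A\nabla\eta\cdot\nabla\eta+(2\eta-1)G\tilde A\nabla\eta\cdot\nabla G-\eta(1-\eta)\tilde A\nabla G\cdot\nabla G .$$

The last term is nonpositive. On the rest of $Z_j$ we use (3.12). It follows that, on $Z_j$, the integrand of $-\varepsilon^2B(D_j,G_j-D_j)$ is at most

$$(1+o(1))\,G_j^2|\nabla v|_A^2+\frac CM\,G_j^7+C\varepsilon(1+G_j)^4(1+|\nabla G_j|).$$

By (3.1), $(1+G_j)^4(1+|\nabla G_j|)$ is bounded in $L^{4/3}$. Also $\sum_j|Z_j|^{1/4}\le C\varepsilon^{-3/4}$. Each of the finitely many $G_j$ tends to $w$ in $L^7$. Hence (3.5) and (3.10) yield

$$\limsup\ \varepsilon^2\sum_j\big(\hat e_j(D_j)+\hat e_j(G_j-D_j)\big)\le Q(v)+\frac CM+C\varepsilon^{1/4}+CM\varepsilon .\tag{3.13}$$

(4) On $Z_j\cap\{G_j<M\}$,
$$\varepsilon\nabla T_M(G_j-D_j)=-G_j\nabla v+\varepsilon(1-\eta_j)\nabla T_MG_j .$$
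Moreover, $\varepsilon^2\sum_j\|\nabla T_MG_j\|_2^2\le CM\varepsilon$ and $G_j^21_{\{G_j<M\}}\ge G_j^2-G_j^3/M$. Therefore (3.6) and Young's inequality give

$$\liminf\ \varepsilon^2\sum_j\hat e_j(G_j-D_j)\ge\frac{(1-\kappa)^2}{2}\,Q(v)-\frac CM-C_\kappa M^2\varepsilon .\tag{3.14}$$

Subtract (3.14) from (3.13). Choose first $\kappa$ small and $M$ large, and then $\varepsilon$ small. In view of (3.8) and (3.11), this proves the lemma. ∎

**Theorem 3.5.** *Let $n\in\{2,3\}$ and $f\in BV(\Omega)\cap L^\infty(\Omega)$. For almost every $s\in\mathbb R$, the following holds for all $h\in C(\Omega)$. If $E^t\in\mathcal M(f-s+th)$, then, as $t\downarrow0$,*

$$\frac{1_{E^t}-1_{E_s}}{t}\,dx\ \overset{*}{\rightharpoonup}\ (R_sh)\,\omega_s\,\mathcal H^{n-1}|_{\Sigma_s},\tag{3.15}$$

$$\frac1{t^2}\int_\Omega(1_{E^t}-1_{E_s})(s-u)\,dx\to\frac12\int_{\Sigma_s}(R_sh)^2\omega_s\,d\mathcal H^{n-1},\tag{3.16}$$

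*and*

$$\Phi(f-s+th)=\Phi(f-s)+t\int_{E_s}h\,dx+\frac{t^2}{2}\int_{\Sigma_s}h\,(R_sh)\,\omega_s\,d\mathcal H^{n-1}+o(t^2).\tag{3.17}$$

*Proof.* Let $s$ be regular. By scaling, assume $\|h\|_\infty<1$. Lemma 2.1 gives $E_{s+t}\subset E^t\subset E_{s-t}$. Thus $E^t$ corresponds to a graph $\varphi_s+t\xi_t$ with admissible $\xi_t$. By Proposition 5.1, $t\xi_t\to0$ in $C^1$.

The function $\xi_t$ minimizes

$$\mathcal I_t(\xi)=t^{-2}\big(\mathcal F_{f-s+th}(\varphi_s+t\xi)-\mathcal F_{f-s+th}(\varphi_s)\big).$$

For admissible $\xi$, we have

$$\mathcal I_t(\xi)=t^{-2}e(\varphi_s+t\xi)+\ell_t(\xi)-\frac1t\int_\Gamma\int_{\varphi_s}^{\varphi_s+t\xi}h\,dr\,dy,$$

where, by the layer cake formula,

$$\ell_t(\xi)=\frac1{t^2}\int_\Gamma\int_{\varphi_s}^{\varphi_s+t\xi}(s-u)\,dr\,dy=\int_\Gamma\int_0^2\big((\xi-W_t^c)^++(W_t^{-c}-\xi)^+\big)\,dc\,dy .$$

The last two terms of $\mathcal I_t$ are Lipschitz in $\xi\in L^1$, uniformly in $t$. Along any admissible sequence tending to $vw$, they converge to $\frac12\int v^2w$ and $-\int hvw$, by (3.4) and continuity of $h$.

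Since $\mathcal I_t(\xi_t)\le0$ and $\ell_t\ge0$, we get $e(\varphi_s+t\xi_t)\le Ct^2$. By Lemma 3.3, every sequence $t\downarrow0$ has a subsequence with $\xi_t\to vw$ and
$$\mathcal I(v)\le\liminf\mathcal I_t(\xi_t).$$
On the other hand, Lemma 3.4 gives

$$\limsup\mathcal I_t(\xi_t)\le\tfrac12Q(\tilde v)+\int_\Gamma\big(\tfrac12\tilde v^2-h\tilde v\big)w\,dy$$

for all Lipschitz $\tilde v$ with $|\tilde v|\le1$. Truncating $\tilde v$ at $\pm1$ does not increase the right side. By the definition of $Q_s$, its infimum is therefore $\min\mathcal I$.

Hence $v=R_sh$. As the limit is unique, $\xi_t\to wR_sh$ in $L^1$ for $t\downarrow0$, which gives (3.15) and (3.16). Finally,
$$\mathcal I_t(\xi_t)\to\min\mathcal I=-\tfrac12\int_\Gamma h\,(R_sh)\,w\,dy,$$
and this is (3.17). ∎

Since $R_s1=1$, formula (3.15) shows that $\omega_s$ is the normal velocity of $\Sigma_s$ as $s$ decreases. In particular, $\omega_s$ and $R_s$ do not depend on the coordinates.

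## 4. Differentiability of the denoising operator

The **histogram** of $u=Sf$ is the measure $\mu$ on $\mathbb R$ given by $\mu(H)=|u^{-1}(H)|$. It is the sum of an absolutely continuous part $\mu_a$, an atomic part and a singular continuous part, the **Cantor part**. Let $\mu_{\rm sing}=\mu-\mu_a$.

For $f\in BV\cap L^\infty$, choose a Borel set $L\subset\mathbb R$ of full Lebesgue measure such that $\mu_{\rm sing}(L)=0$ and Theorem 3.5 applies to every $s\in L$. We decompose

$$\Omega=\Omega_{\rm reg}\cup\Omega_{\rm flat}\cup\Omega_{\rm Cantor}.$$

Here $\Omega_{\rm reg}=u^{-1}(L)$, the set $\Omega_{\rm flat}$ is the union of the level sets of positive measure, and $\Omega_{\rm Cantor}$ is the rest. The volume of $\Omega_{\rm Cantor}$ is the mass of the Cantor part.

For continuous $\zeta$, formula (3.15) with $h=1$ identifies the density of the image of $\zeta\,dx$ under $u$. Consequently

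$$\int_{\Omega_{\rm reg}}\zeta\,\chi(u)\,dx=\int_L\chi(s)\int_{\Sigma_s}\zeta\,\omega_s\,d\mathcal H^{n-1}\,ds\tag{4.1}$$

for bounded Borel $\chi$. A monotone class argument extends this to bounded Borel $\zeta$.

**Lemma 4.1.** *Let $f,h\in L^\infty(\Omega)$ and $N=\{u=s\}$. For all but countably many $\sigma$, the problem*

$$\max_{E\in\mathcal M(f-s)}\int_E(h-\sigma)\,dx\tag{4.2}$$

*has a unique solution $F_\sigma$. For $c>\|h\|_\infty$, we have $\delta_t\to-c+\int_{-c}^c1_{F_\sigma}\,d\sigma$ in $L^2(N)$.*

*Proof.* The set $\mathcal M(f-s)$ is compact in $L^1$. The value of (4.2) is convex in $\sigma$, and where it is differentiable all solutions have the same volume. Since the solutions are closed under unions and intersections, the solution is then unique.

The set $F^t=\{S(f+th)>s+t\sigma\}$ belongs to $\mathcal M(f-s+t(h-\sigma))$. Comparison with any $E\in\mathcal M(f-s)$ gives
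$$\int_{F^t}(h-\sigma)\ge\int_E(h-\sigma).$$
By Proposition 5.1, $F^t\to F_\sigma$ in $L^1$. On $N$, the set $F^t$ coincides with $\{\delta_t>\sigma\}$. Integrate in $\sigma$ and use $|\delta_t|\le\|h\|_\infty$. ∎

**Theorem 4.2.** *Let $n\in\{2,3\}$ and $f\in BV(\Omega)\cap L^\infty(\Omega)$.*

*(i) For every $h\in L^2(\Omega)$, the quotients $\delta_t$ converge in $L^2(\Omega\setminus\Omega_{\rm Cantor})$ as $t\downarrow0$. On $\Omega_{\rm reg}$, the limit $\delta$ is linear in $h$ and is given by*

$$\delta|_{\Sigma_s}=R_s(h|_{\Sigma_s})\qquad\text{for almost every }s,\tag{4.3}$$

*with restrictions understood through (4.1). On $\Omega_{\rm flat}$, it is given for bounded $h$ by Lemma 4.1.*

*(ii) If the histogram of $Sf$ has no Cantor part, then $S:L^2(\Omega)\to L^2(\Omega)$ is Hadamard directionally differentiable at $f$, and (2.2) holds.*

*Proof.* By (2.1), (4.1) and $\|R_s\|\le1$, it suffices to treat continuous $h$ with $\|h\|_\infty<1$. Then $|\delta_t|\le1$, and Lemma 4.1 gives convergence on $\Omega_{\rm flat}$.

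Put $E_s^t=\{S(f+th)>s\}$. For $\zeta\in C(\Omega)$ with $|\zeta|\le1$, consider

$$F_t^1(s)=\frac1t\int(1_{E_s^t}-1_{E_s})\,\zeta\,dx,\qquad F_t^2(s)=\frac1{t^2}\int(1_{E_s^t}-1_{E_s})(s-u)\,dx .$$

By Theorem 3.5, these functions have limits $F^1,F^2$ almost everywhere. Also $|F_t^i(s)|\le t^{-1}\mu([s-t,s+t])$.

The part of this bound that comes from $\mu_a$ converges in $L^1(\mathbb R)$. The part that comes from $\mu_{\rm sing}$ tends to zero almost everywhere. Truncate $F_t^i$ at the former and apply dominated convergence. For $\chi\in C_c(\mathbb R)$, we obtain

$$\limsup_{t\downarrow0}\Big|\int\chi\,(F_t^i-F^i)\,ds\Big|\le2\int|\chi|\,d\mu_{\rm sing}.\tag{4.4}$$

On the other hand, Fubini's theorem gives

$$\int\chi F_t^1\,ds=\int\zeta\,\chi(u)\,\delta_t\,dx+o(1),\qquad\int\chi F_t^2\,ds=\frac12\int\chi(u)\,\delta_t^2\,dx+o(1).$$

Now approximate $\chi1_L$ in $L^1(\mu)$ by continuous functions. Since $|\delta_t|\le1$ and $|F^i|\,ds\le2\mu_a$, estimate (4.4) yields

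$$\int_{\Omega_{\rm reg}}\zeta\,\chi(u)\,\delta_t\,dx\to\int_L\chi(s)\int_{\Sigma_s}\zeta\,(R_sh)\,\omega_s\,d\mathcal H^{n-1}ds,$$

$$\int_{\Omega_{\rm reg}}\delta_t^2\,dx\to\int_L\int_{\Sigma_s}(R_sh)^2\omega_s\,d\mathcal H^{n-1}ds .$$

By (4.1), the first relation shows that every weak limit satisfies (4.3). The second gives convergence of the norms, and hence strong convergence on $\Omega_{\rm reg}$. This proves (i), and (ii) follows. ∎

**Remark 4.3.** Problem (1.1) on a rectangular box becomes a problem on a torus by even reflection. This preserves $BV\cap L^\infty$ and multiplies the histogram by a constant. Therefore Theorem 4.2(ii), as well as Theorem 4.7 below, also holds on boxes.

**Examples.** We show that neither hypothesis of Theorem 4.2(ii) on the variation or the histogram can be omitted. We work on $(\mathbb R/\mathbb Z)^2$ with coordinates $(x,y)$. Adding a dummy variable gives examples for $n=3$.

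**Example 4.4.** *There is $f\in BV\cap L^\infty$ at which $S$ is not directionally differentiable.*

Let $b(y)=(1-20|y|)^+$ for $|y|\le1/4$, and $b(y+1/2)=-b(y)$. The function
$$\psi(y)=\int_0^y\frac{b}{\sqrt{1-b^2}}$$
is periodic, with $|\psi|\le1/20$. For $|x|\le1/2$, put $\alpha=|x|+\psi(y)$. Choose a smooth odd periodic $\chi$ with $|\chi|\le1$ and $\chi=1$ on $[0.1,0.4]$. Set

$$z=\big(\chi(x)\sqrt{1-b(y)^2},\ b(y)\big),\qquad p=-\operatorname{div}z\in BV\cap L^\infty .$$

Let $\Theta$ be the set of nondecreasing functions that equal $0$ to the left of $0.2$ and $1$ to the right of $0.3$. It is complete in the $L^2$ metric. Put $u_\theta=\theta(\alpha)$ and $f_\theta=p+u_\theta$. For smooth $\theta$, we have $z\cdot\nabla u_\theta=|\nabla u_\theta|$ and $|z|\le1$, so $Sf_\theta=u_\theta$. By continuity this holds for all $\theta\in\Theta$. In particular, $f_\theta\in BV\cap L^\infty$.

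Let $h=0$ outside $\{0.2<\alpha<0.3\}$. Inside this set, let $h=-1$ for $0<y<1/2$ and $h=1$ for $1/2<y<1$. For each $t$, the number $d_t(\theta)=\langle\delta_t,h\rangle$, computed at $f_\theta$, depends continuously on $\theta$.

(1) Let $\theta$ be continuous, piecewise affine and strictly increasing on $[0.2,0.3]$. Then the histogram has no Cantor part, and $\omega_s=\sqrt{1-b^2}/\theta'$. This weight is Lipschitz in arclength and vanishes where $h$ changes sign. Interpolating $h$ linearly over arcs of length $\varepsilon$ around these points costs energy $O(\varepsilon)$. Hence $Q_s(h)=0$ and $R_sh=h$. By Theorem 4.2, $d_t(\theta)\to\|h\|_2^2$.

(2) Let $\theta$ be a step function. If $E\in\mathcal M(p)$, then $e(E)=0$, so the inner normal of $E$ equals $z$. Consider the two open bands separated by the lines $y=0$ and $y=1/2$. In each band, $\partial E\cap\{0.2<\alpha<0.3\}$ consists of finitely many full arcs on which $\alpha$ is constant.

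Every other such arc lies entirely in $E$ or entirely outside it. Where $\partial E$ runs along $y=0$, the set $E$ lies above it. Thus, on almost every level curve of $\alpha$, if the half with $h=1$ lies in $E$, then so does the half with $h=-1$. For every level set $N$ of $u_\theta$ it follows that
$$\int_{E\cap N}h\le0=\int_Nh .$$
Lemma 4.1 gives $\lim d_t(\theta)\le0$.

Both classes of functions are dense in $\Theta$. By Baire's theorem, some $\theta$ satisfies $\liminf d_t(\theta)\le\frac13\|h\|_2^2$ and $\limsup d_t(\theta)\ge\frac23\|h\|_2^2$. □

**Example 4.5.** *There is $f\in\bigcap_{\gamma<1}C^{0,\gamma}$ at which $S$ is not directionally differentiable, although the histogram of $Sf$ has no Cantor part.*

Let $K\subset[0.2,0.3]$ be a finite union of nondegenerate closed intervals with $|K|>1/20$. Let $\zeta\in C^{1,1}$ be odd and periodic, with $0\le\zeta\le1$ on $[0,1/2]$ and $\zeta=1$ exactly on $K$. For $|y|\le1/2$, put
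$$u(y)=|K\cap[0,|y|]|,\qquad f=u-\zeta',\qquad h=\cos2\pi x .$$
The field $(0,\zeta)$ shows that $Sf=u$. Here $\omega_s=1$ and $R_sh=h/(1+4\pi^2)$. By Theorem 4.2,

$$\lim_{t\downarrow0}\|\delta_t\|_2\ge c_0\tag{4.5}$$

with an absolute constant $c_0>0$.

We refine these data. Fix $k\in\mathbb N$ and a small $\lambda>0$. Let $N$ be large and $\ell=\lambda/N$. Remove from $K$ the intervals $I_i=(i/N,i/N+\ell)$ whose closures lie in its interior. On $I_i$, subtract from $\zeta$ the function
$$\ell^2(\log N)\,\sigma^2(1-\sigma)^2,\qquad\sigma=(y-i/N)/\ell,$$
and keep $\zeta$ odd. This changes $u$ by at most $\lambda$. The change in $\zeta'$ tends to zero in every $C^{0,\gamma}$, $\gamma<1$, as $N\to\infty$.

For the refined data, put $t=k/N$ and $u_t=S(f+th)$. This function is Lipschitz, by Lemma 2.1(iii) and translation invariance. With $p_t=f+th-u_t$, we have $\langle p_t-p,u\rangle\le0$, and hence

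$$\int\big(|\nabla u_t|-\zeta\,\partial_yu_t\big)=\langle p_t-p,u_t\rangle\le\langle p_t-p,u_t-u\rangle\le t^2 .$$

For $0\le y\le1/2$, the integrand dominates both $\sqrt{1-\zeta^2}\,|\partial_xu_t|$ and $(\partial_yu_t)^-$. Therefore the even function $F(y)=\int u_t(x,y)h(x)\,dx$ satisfies, for small $t$,

$$|F|\le t,\qquad\int_0^{1/2}\sqrt{1-\zeta^2}\,|F|\le t^2,\qquad\int_0^{1/2}|F'|\le1 .$$

On $[0,1/2]$ outside the old set $K$, the function $\zeta$ is unchanged and less than $1$. There the integral of $|F|$ is $o(t)$. The second estimate also gives
$$\sum_i\inf_{I_i}|F|\le\frac{Ct^2}{\ell^2\sqrt{\log N}}\to0 .$$
Together with the third, this bounds the integral of $|F|$ over the old $K$ by $C/N$. By (2.1), for large $N$,

$$\|\delta_t\|_2^2\le\frac1t\int F\,dy\le\frac Ck,\tag{4.6}$$

where $C$ is absolute.

Start from $K=[0.2,0.3]$ and refine for $k=1,2,\dots$ At stage $k$, we obtain $t_k<1/k$ satisfying (4.6). By (4.5), there is then $t_k'<t_k$ with $\|\delta_{t_k'}\|_2\ge c_0/2$.

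Choose the later refinements so small that $|K|$ stays above $1/20$ and their total change of $f$ is at most $t_k'/k$ in $L^2$. Require also that stage $j$ changes $\zeta'$ by at most $2^{-j}$ in $C^{0,1-1/(j+1)}$. The limit $f$ lies in every $C^{0,\gamma}$, $\gamma<1$, and $\|\delta_t\|_2$ has no limit at $f$.

Finally, $Sf(y)=|K_\infty\cap[0,|y|]|$ for a closed set $K_\infty$. This set contributes an absolutely continuous measure to the histogram, and its complementary intervals contribute atoms. □

**Piecewise constant images.** Let $n=2$. Fix an edge-to-edge triangulation of $\Omega$ by triangles $\Delta_1,\dots,\Delta_N$, and put
$$f_c=\sum_ic_i1_{\Delta_i},\qquad c\in\mathbb R^N .$$
Every pixel image is of this form. Problem (1.1) itself is not discretized.

**Lemma 4.6.** *For $c$ in a bounded set, the boundaries of all $E\in\mathcal M(f_c)$ consist of a uniformly bounded number of circular arcs and segments.*

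*Proof.* By Proposition 5.1, these boundaries form a $C^1$ compact family. We can thus cut each of them into a bounded number of short arcs $\gamma$ with two properties. In a disc containing $\gamma$, the boundary is a single graph of small slope. At most one direction of the edges of the triangulation occurs as a tangent direction of $\gamma$.

By Rolle's theorem, $\gamma$ meets each edge of any other direction at most once. Cut $\gamma$ at these points and at the vertices. Each remaining open piece lies in one open triangle, or in two adjacent open triangles together with their common edge. Inside a triangle, it has constant curvature.

In the second case, call a component of the piece off the edge a cap if both of its ends lie on the edge. If there is no cap, the piece consists of at most three arcs or segments. A cap meets the edge at the same positive angle at both ends. Since the curve is $C^1$, all caps are therefore consecutive and alternate between the two triangles. Caps on the same side are translates of one another.

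Suppose that there are six consecutive caps. Interchange the third and the fourth by translating them along the edge. Each stays in its triangle, since it remains between two of its own translates there. Neither the perimeter nor $\int_Ef_c$ changes. We obtain a minimizer with a corner, contrary to Proposition 5.1. So there are at most five caps. ∎

**Theorem 4.7.** *Let $n=2$, and let the triangulation be fixed.*

*(i) For every $c\in\mathbb R^N$, the histogram of $Sf_c$ has no Cantor part. Hence $S$ is Hadamard directionally differentiable at $f_c$ in all directions of $L^2(\Omega)$.*

*(ii) The map $c\mapsto Sf_c$ is Newton differentiable from $\mathbb R^N$ to $L^q(\Omega)$ for $1\le q<\infty$. More precisely, there are uniformly bounded linear maps $\mathcal G(c):\mathbb R^N\to L^\infty(\Omega)$ such that, at every $c$,*
$$\|Sf_{c+d}-Sf_c-\mathcal G(c+d)d\|_q=o(|d|).$$

*Proof.* Restrict $(c,s)$ to a bounded box, and identify $\Omega$ with a fundamental rectangle. By Lemma 4.6, all sets in $\mathcal M(f_c-s)$ belong to a single semialgebraic family of open sets with $C^1$ boundary.

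Lengths and areas of the fibres of a bounded semialgebraic family are definable in the o-minimal structure $\mathbb R_{\rm an,exp}$ [9]. Consequently, the condition that a member of this family minimizes $\mathcal F_{f_c-s}$ is definable, and so is $\Phi(f_c-s)$. A definable function of one variable is $C^2$ outside a finite set [14]. The histogram is the second distributional derivative of the convex function $s\mapsto\Phi(f_c-s)$. With Theorem 4.2, this proves (i).

Next, define
$$U(c,x)=\sup\{s:\ x\in E\text{ for some }E\in\mathcal M(f_c-s)\}.$$
By Lemma 2.1, $U(c,\cdot)$ represents $Sf_c$, and $U(\cdot,x)$ is $1$-Lipschitz for the maximum norm. The function $U$ is definable for $c$ in bounded boxes.

A Lipschitz function that is definable on bounded boxes is semismooth [3]. Thus, for every $x$, the Clarke subdifferential $\partial_cU(\cdot,x)$ is a Newton derivative of $U(\cdot,x)$. Let $g(c,x)$ be its element of least Euclidean norm. This function is bounded and definable in $x$, hence measurable.

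Put $(\mathcal G(c)d)(x)=g(c,x)\cdot d$. The Newton remainder divided by $|d|$ is bounded and tends to zero for each $x$. Dominated convergence, as in [4, Proposition 4.1], gives (ii). ∎

## 5. Appendix: minimizing sets and weighted spaces

Sets in $\mathcal M(g)$ are almost minimizers of the perimeter with constant $\|g\|_\infty$. The following is therefore part of the standard regularity theory.

**Proposition 5.1.** *Let $n\le7$ and $g\in L^\infty(\Omega)$. Every $E\in\mathcal M(g)$ is equivalent to an open set with $C^1$ boundary. If $g_k\to g$ in $L^\infty$ and $E_k\in\mathcal M(g_k)$, then a subsequence converges in $L^1$ to some $E\in\mathcal M(g)$. Along it, $\partial E_k\to\partial E$ in $C^1$, as single graphs with the same orientation.*

*Proof.* See [15], Chapter 21 for compactness, Chapter 26 for regularity and convergence of the normals, and Theorem 28.1 for the absence of singular points. ∎

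**Lemma 5.2.** *Let $\Gamma$ be a smooth closed manifold of dimension at most two, and let $A$ be continuous and positive definite. Let $0\le w\in L^1(\Gamma)$ satisfy $\|\nabla T_Mw\|_2^2\le CM$ for $M\ge1$. Suppose that $v$ is bounded, that $\chi(w)v\in H^1$ for all $\chi\in C_c^1(0,\infty)$, and that $w\nabla v\in L^2$. Then there are Lipschitz functions $v_k\to v$ in $L^2(w\,dy)$ with*
$$\limsup_k\int w^2|\nabla v_k|_A^2\le\int w^2|\nabla v|_A^2 .$$

*Proof.* Trudinger's inequality, applied to $T_Mw$ on each component of $\Gamma$, gives $|\{w\ge M\}|\le Ce^{-cM}$. Thus $\rho=1+w$ is exponentially integrable.

(1) Let $\chi_\kappa$ be a smooth cutoff that vanishes on $[0,\kappa]$, equals $1$ on $[2\kappa,\infty)$, and satisfies $0\le\chi_\kappa'\le2/\kappa$. Since $\|\nabla\chi_M(w)\|_2^2\le C/M$, the functions $\chi_\kappa(w)(1-\chi_M(w))v$ stay bounded in $H^1$ as $M\to\infty$. Hence $\chi_\kappa(w)v$ belongs to the Hilbert space
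$$H=\{\phi\in H^1:\ \rho\nabla\phi\in L^2\},\qquad\|\phi\|_H^2=\int(\rho^2|\nabla\phi|^2+\phi^2).$$
Moreover,
$$\|w\nabla\chi_\kappa(w)\|_2^2\le16\int_{\{0<w<2\kappa\}}|\nabla w|^2\to0\quad\text{as }\kappa\to0 .$$
It therefore suffices to prove that Lipschitz functions are dense in $H$. Truncating the approximations at $\pm\|v\|_\infty$ does not increase their energy, and it gives convergence in $L^2(w\,dy)$.

(2) Following [19], suppose that $0\ne\phi\in H$ is orthogonal to all Lipschitz functions. Let $Y\in L^2$ be $3$ plus the maximal function of $|\phi|+|\nabla\phi|$. Lipschitz truncation provides $\phi_\lambda$ with $\|\phi_\lambda\|_{W^{1,\infty}}\le C\lambda$ and $\phi_\lambda=\phi$ almost everywhere on $\{Y\le\lambda\}$. For large $\lambda$, orthogonality gives

$$\tfrac12\|\phi\|_H^2\le\int_{\{Y\le\lambda\}}(\rho^2|\nabla\phi|^2+\phi^2)\le C\lambda\int_{\{Y>\lambda\}}\rho\,(\rho|\nabla\phi|+|\phi|).$$

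Divide by $\lambda\log\lambda$ and integrate up to infinity. We obtain

$$\int_\Gamma\frac{\rho Y}{\log Y}\,(\rho|\nabla\phi|+|\phi|)\,dy=\infty .$$

However, $\rho Y/\log Y\le KY+\rho e^{\rho/K}$ for every $K>0$, and the right side belongs to $L^2$ for large $K$. This contradicts the Cauchy–Schwarz inequality. ∎
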